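# Blind spots of free deterministic equivalent Z-scores: a sharp lower bound on the batch size for 2D ARMA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayase's goodness of fit test for 2D ARMA models sees a batch of $N$ images of size $L\times L$ only through their Gram matrix. From any nonconstant, stable and invertible transfer function we construct a continuous family of Gaussian 2D ARMA models on which every test of this kind fails. Two distinct members can be told apart from one large image. Yet the laws of their Gram matrices are within $CL^5\exp(-cL^3/(N+L^2))$ in total variation. Thus the power exceeds the size by an exponentially small amount when $N\le L^2$, and a batch of order $L^3/\log L$ is necessary. For an explicit family, whose images have independent columns, this order is also sufficient.

## 1. Introduction

Since the work of Marchenko and Pastur [13], sample eigenvalues have been used to fit and to check large covariance models; see [8] for a recent moment method. We study what such methods cannot see in a stationary random field.

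### 1.1. Compound Wishart matrices

**Definition 1.1.** Let $Y$ be a $d\times N$ matrix whose columns are independent with law $\mathrm{Normal}(0,\Sigma)$. Its Gram matrix $W=Y^TY/N$ is a *compound Wishart matrix* with *batch size* $N$. A *Gram test* is a measurable function $\psi(W)\in[0,1]$, read as a probability of rejection.

The function $\psi$ may depend on both hypotheses. Every test based on the eigenvalues of $YY^T/N$ is a Gram test. We allow $N>d$.

### 1.2. ARMA model

**Definition 1.2.** A (stable and invertible) *transfer function* is a quotient $F=Q/P$ of real polynomials in $z_1,z_2$, neither of which vanishes on the closed unit bidisc. Its *2D ARMA model* is the stationary solution of $Py=Q\varepsilon$. Here $z_1,z_2$ act as backward shifts and $\varepsilon$ is standard Gaussian white noise on $\mathbb Z^2$.

An *image* is the restriction of $y$ to $\{1,\dots,L\}^2$, so $d=L^2$. We write $\mathbb P^F_{L,N}$ for the law of the Gram matrix of $N$ independent images.

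### 1.3. Goodness of fit test by FDE Z-scores

Hasegawa, Sakuma and Yoshida [6] test one dimensional models through the fluctuations of $\operatorname{Tr}W^\ell$, computed from the limit spectrum. Hayase [7] replaces the limit by the free deterministic equivalent (FDE), which uses the moments of the finite matrix $\Sigma$. He proves that the resulting Z-score is asymptotically normal for 2D MA models as $N\to\infty$ with $N\le L^2$, and he treats ARMA models by truncation. The power is examined by simulation. For random pairs of models and $L=16$, batches of 32 to 64 images perform well.

It is natural to ask whether higher orders $\ell$, or better statistics of $W$, would give a test that is consistent against the other ARMA models.

### 1.4. Known limits of spectral tests

Estimating $\operatorname{Tr}\Sigma^k$ to small relative error requires $N\ge cd^{1-2/k}$ in the worst case (Li, Nguyen and Woodruff [11]; Kong and Valiant [10, Corollary 1]). For $N$ proportional to $d$, Onatski, Moreira and Hallin [15] find the power envelope against a weak spike on the identity. Dobriban [3] finds the best linear spectral statistics against spikes on a general spectrum. In these results $N$ is at most of order $d$. Our lower bound reaches $N\asymp d^{3/2}/\log d$, for two fixed models of finite order.

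Identification of MA fields from their autocovariances is studied by Améndola and Pham [1]. The models that we compare have different autocovariances.

### 1.5. All-pass substitutions

**Definition 1.3.** Let $\mathcal B_m$ be the set of Blaschke products
$$B(z)=z\prod_{j=1}^{m-1}\frac{z-a_j}{1-\bar a_jz},\qquad |a_j|<1,$$
where the multiset $\{a_j\}$ is closed under conjugation. For $\mathbf B=(B_1,B_2)\in\mathcal B_{m_1}\times\mathcal B_{m_2}$, set
$$F_{\mathbf B}(z_1,z_2)=F(B_1(z_1),B_2(z_2)).$$
Clearing denominators shows that this is again a transfer function.

Such substitutions are classical in filter design [14]. They preserve the limit spectrum, by Löwner's lemma [12]. This alone does not defeat the FDE Z-score, which also sees the contributions of the sides and corners of the window to $\operatorname{Tr}\Sigma^\ell$. We show that, up to exponentially small errors, these contributions depend on $\mathbf B$ only through $(m_1,m_2)$.

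### 1.6. Our result

**Theorem 1.4.** *Let $F$ be a transfer function and let $\mathbf B,\mathbf B'\in\mathcal B_{m_1}\times\mathcal B_{m_2}$. There are $c,C>0$, depending only on $F,\mathbf B,\mathbf B'$, such that for all $L,N\ge1$,*
$$d_{\rm TV}\big(\mathbb P^{F_{\mathbf B}}_{L,N},\mathbb P^{F_{\mathbf B'}}_{L,N}\big)\le CL^5\exp\Big(-\frac{cL^3}{N+L^2}\Big).$$

The left side bounds the power minus the size of every Gram test. In the range $N\le L^2$ of [7], it is exponentially small in $L$. In contrast, one image gives a consistent test if the pixels may be used and $F_{\mathbf B}\ne F_{\mathbf B'}$ (Proposition 4.4).

For example, put
$$B^a(z)=\frac{z(z-a)}{1-az}\in\mathcal B_2,\qquad 0\le a<1.$$
Substituting $B^0$ or $B^{1/2}$ for both variables of $(1+z_1/2)(1+z_2/2)$ gives
$$\prod_{i=1}^2\Big(1+\frac{z_i^2}{2}\Big)\qquad\text{and}\qquad\prod_{i=1}^2\frac{1-\frac34z_i+\frac12z_i^2}{1-\frac12z_i}.$$
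The kernel sizes and coefficients lie in the ranges simulated in [7]. Adjacent pixels have correlation $0$ in the first model and $-1/5$ in the second.

The next theorem shows that the order $L^3/\log L$ cannot be increased in general.

**Theorem 1.5.** *Fix $0<\rho<1$ and $0\le b<a<1$, and put $F_a=1+\rho B^a(z_1)$ and $F_b=1+\rho B^b(z_1)$. There are $c,C>0$ such that the following hold for all large $L$.*

1. *If $N\le cL^3/\log L$, then $d_{\rm TV}(\mathbb P^{F_a}_{L,N},\mathbb P^{F_b}_{L,N})\le1/L$.*
2. *If $N\ge CL^3/\log L$, then some Gram test separates $F_a$ from $F_b$ with both error probabilities at most $CL^{-4/5}$.*

Our trace comparison combines Kac's walk expansion [9] (see also Widom [17]) with Cowen's unitary equivalence of Toeplitz operators [2]. The main step is the passage from traces to total variation when $N\gg d$. It rests on an exact formula for divided differences of the gradient of a power function. That formula is related to the cycle estimators of [10, 11], and its use on short intervals is in the spirit of local moment matching [5]. The upper bound uses standard Gaussian resolvent calculus [16].

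### Organization

Section 2 fixes notation. Section 3 bounds the resolution of Gram tests for a general $\Sigma$. Section 4 proves Theorem 1.4, and Section 5 proves Theorem 1.5. Section 6 concludes.

## 2. Preliminary

### 2.1. Basic notations

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the unnormalized Frobenius or Euclidean norm, and $\mathbb V[X]=\mathbb E|X-\mathbb EX|^2$. The circle $\mathbb T$ and the torus $\mathbb T^2$ carry normalized Lebesgue measure. Positive constants $c,C$ may change from line to line. They depend only on the fixed models.

For a symbol $f$ on $\mathbb T$ or $\mathbb T^2$, let $T_L(f)=(\hat f(j-j'))$, with indices in $\{1,\dots,L\}$ or $\{1,\dots,L\}^2$. An image has covariance $T_L(|F|^2)$. For real $f$, the spectrum of $T_L(f)$ lies in $[\min f,\max f]$.

### 2.2. Power functions

Fix a Gram test $\psi$, and put $\Phi(\Sigma)=\mathbb E_\Sigma\psi(W)$ for positive definite $\Sigma$. This function is smooth and invariant under orthogonal conjugation. The density $p_\Sigma$ of $Y$ satisfies the heat equation
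$$\partial_Vp_\Sigma=\frac12\sum_{i,j}V_{ij}\sum_{\nu=1}^N\frac{\partial^2p_\Sigma}{\partial Y_{i\nu}\partial Y_{j\nu}},\tag{2.1}$$
where $\partial_V$ is the derivative in $\Sigma$ along a symmetric matrix $V$.

Let $\Sigma=\operatorname{diag}(\sigma_i)$ with all $\sigma_i\ge\alpha>0$. Write the $i$-th row of $Y$ as $\sqrt{\sigma_i}\,g_i^T$, and put $X_i=g_ig_i^T-I_N$. The $X_i$ are independent and centered, and
$$\frac{\partial^2p_\Sigma}{\partial Y_{i\nu}\partial Y_{i\nu'}}=\frac{(X_i)_{\nu\nu'}}{\sigma_i}\,p_\Sigma,\qquad \mathbb E(X_i)_{ab}(X_i)_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}.\tag{2.2}$$
Conjugation by diagonal sign matrices shows that the off-diagonal first derivatives of $\Phi$ vanish at $\Sigma$. Hence
$$\partial_V\Phi=\sum_iV_{ii}\Phi_i,\qquad\Phi_i=\frac{\mathbb E[\psi\operatorname{Tr}X_i]}{2\sigma_i},\qquad|\Phi_i|\le M:=\frac{\sqrt N}{\alpha}.\tag{2.3}$$

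### 2.3. Blaschke products

Let $B\in\mathcal B_m$. Since $\int_{\mathbb T}B^n=0$ for $n\ne0$, the map $B:\mathbb T\to\mathbb T$ preserves the measure. Let $H^2$ be the Hardy space. The space $K_B=H^2\ominus BH^2$ has dimension $m$ (see [4]), and
$$H^2=\bigoplus_{n\ge0}B^nK_B,\qquad L^2(\mathbb T)=\bigoplus_{n\in\mathbb Z}B^nK_B.\tag{2.4}$$
These sums exhaust the spaces because $B^nH^2\subseteq z^nH^2$ and $B^{-n}H^2\supseteq z^{-n}H^2$ for $n\ge0$.

## 3. Resolution of compound Wishart models

We first show that on a dense cluster of eigenvalues, $\Phi_i$ is close to a polynomial in $\sigma_i$, whatever the test is.

**Lemma 3.1.** *In the setting of (2.3), let $I$ be a set of $n$ indices whose $\sigma_i$ are distinct and lie in an interval of length $h$. Let $2\le k\le\min(N,n/2)$. There is a polynomial $p$ of degree less than $k$ such that*
$$|\Phi_i-p(\sigma_i)|\le M\Big(\frac{6Nh^2}{\alpha^2n}\Big)^{k/2}\qquad(i\in I).$$

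*Proof.* For $J\subseteq I$ with $|J|=k+1$, consider the divided difference
$$\Phi[J]=\sum_{j\in J}\frac{\Phi_j}{\prod_{i\in J\setminus\{j\}}(\sigma_j-\sigma_i)}.$$

*Step 1: a cycle formula.* Choose a cyclic order $\pi=(j_0,\dots,j_k)$ of $J$. Add $t_r$ to the entries $(j_r,j_{r+1})$ and $(j_{r+1},j_r)$ of $\Sigma$, with $r$ taken modulo $k+1$. We expand in $t$ modulo the ideal $(t_0^2,\dots,t_k^2)$.

In the characteristic polynomial of the $J$-block, only the identity and the two full rotations survive. The polynomial is therefore $\prod_{j\in J}(x-\sigma_j)-2t_0\cdots t_k$. Its roots are simple, and modulo the ideal they equal
$$\sigma_j+\frac{2t_0\cdots t_k}{\prod_{i\in J\setminus\{j\}}(\sigma_j-\sigma_i)}.$$
Since $\Phi$ depends only on the eigenvalues, $\partial_{t_0}\cdots\partial_{t_k}\Phi=2\Phi[J]$ at $t=0$.

By (2.1) and (2.2), the same derivative is $\mathbb E[\psi\,\Xi_\pi]/\prod_{j\in J}\sigma_j$, where $\Xi_\pi=\operatorname{Tr}(X_{j_0}\cdots X_{j_k})$. Let $\Xi_J$ be the average of $\Xi_\pi$ over the $k!$ cyclic orders. Then
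$$\Phi[J]=\frac{\mathbb E[\psi\,\Xi_J]}{2\prod_{j\in J}\sigma_j}.\tag{3.1}$$

*Step 2: second moments.* The variables $\Xi_J$ are pairwise orthogonal, because they are multilinear in different sets of independent centered matrices.

Give each $j\in J$ two slots, for the row index and the column index of $X_j$. A cyclic order $\pi$ defines a pairing $\mathcal M_\pi$ of the $2k+2$ slots. For $U\subseteq J$, let $\mathcal M_\pi^U$ be the pairing obtained by exchanging the two slots of each $j\in U$. By (2.2),
$$\mathbb E[\Xi_\pi\Xi_{\pi'}]=\sum_{U\subseteq J}N^{\#(\mathcal M_\pi\vee\mathcal M_{\pi'}^U)},$$
where $\#$ counts the blocks of the join.

The map $(\pi',U)\mapsto\mathcal M_{\pi'}^U$ is at most two-to-one. Indeed, once we know whether one fixed index belongs to $U$, following the pairing recovers $\pi'$ and $U$. By Wick's formula, the sum of $N^{\#(\mathcal M_\pi\vee\mathcal M)}$ over all pairings $\mathcal M$ is $\mathbb E\|g_1\|_2^{2k+2}=N(N+2)\cdots(N+2k)$. Hence
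$$\mathbb E\,\Xi_J^2\le 2N(3N)^k/k!.\tag{3.2}$$

*Step 3: interpolation.* For a $k$-subset $J'$ of $I$, let $p_{J'}$ be the polynomial of degree less than $k$ through the points $(\sigma_j,\Phi_j)$, $j\in J'$. The error $\Phi_i-p_{J'}(\sigma_i)$ is zero for $i\in J'$. Otherwise it is $\Phi[J'\cup\{i\}]\prod_{j\in J'}(\sigma_i-\sigma_j)$.

Let $p$ be the average of all $p_{J'}$. By (3.1), (3.2), orthogonality and the Cauchy–Schwarz inequality,
$$|\Phi_i-p(\sigma_i)|\le\binom nk^{-1/2}\frac{h^k}{2\alpha^{k+1}}\Big(\frac{2N(3N)^k}{k!}\Big)^{1/2}.$$
The assertion follows from $k!\binom nk\ge(n/2)^k$. ∎

Next we glue the local polynomials together.

**Proposition 3.2.** *Let $\Sigma$ have spectrum in $[\alpha,\beta]$, where $0<\alpha<\beta$. Let $\delta=(\beta-\alpha)/q_0$ with $q_0\in\mathbb N$, and let $2\le k\le N$ be an integer. Assume that*

1. *every open subinterval of $[\alpha,\beta]$ of length $\delta/(2k)$ contains an eigenvalue;*
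2. *every open subinterval of length $\delta$ contains at least $180N\delta^2/\alpha^2$ eigenvalues, counted with multiplicity.*

*Then for every Gram test and every symmetric $V$,*
$$|\partial_V\Phi(\Sigma)|\le Cq_0\frac{\sqrt N}{\alpha}\Big(e^{-k}d\,\|V\|+e^{4k}\sup_{|t|\le200k/\delta}|\operatorname{Tr}Ve^{it\Sigma}|\Big),$$
*where $C$ is an absolute constant.*

*Proof.* We may take $\Sigma$ diagonal. The assumptions will be used for finitely many fixed open intervals only. By continuity, we may therefore take the $\sigma_i$ distinct.

Put $x_q=\alpha+q\delta$ for $0\le q\le q_0$. Apply Lemma 3.1 to $I_q=\{i:|\sigma_i-x_q|\le\delta\}$ with $h=2\delta$. Assumption (1) gives $|I_q|\ge2k$. By (2) and $24/180<e^{-2}$, there is a polynomial $p_q$ of degree less than $k$ with
$$\big|\Phi_i-p_q\big((\sigma_i-x_q)/\delta\big)\big|\le Me^{-k}\qquad(i\in I_q).\tag{3.3}$$

Apply (1) to alternate subintervals of length $\delta/(2k)$ on one side of $x_q$. This gives rescaled eigenvalues $\xi_1,\dots,\xi_k\in[-1,1]$ with $|\xi_j-\xi_{j'}|\ge|j-j'|/(2k)$. At these points $|p_q|\le2M$. By Lagrange's formula, the absolute values of the coefficients of $p_q$ sum to at most
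$$2M\sum_{j=1}^k\frac{(4k)^{k-1}}{(j-1)!\,(k-j)!}=2M\frac{(8k)^{k-1}}{(k-1)!}\le2M\,22^k.$$

Let $\chi$ be the convolution of $1_{[-1/2,1/2]}$ with $k$ uniform densities on $[-1/(2k),1/(2k)]$. It is nonnegative and supported in $[-1,1]$, and its integer translates sum to one. Also $\|\chi^{(j)}\|_\infty\le(2k)^j$ for $j\le k$. Put $v_q=\chi p_q$. The Leibniz rule gives $\|v_q^{(k)}\|_\infty\le2M22^k(3k)^k$, so
$$|\hat v_q(t)|\le4M\,22^k\min\{1,(3k/|t|)^k\}.$$
By (2.3) and (3.3),
$$\Big|\partial_V\Phi-\sum_{q=0}^{q_0}\operatorname{Tr}Vv_q\Big(\frac{\Sigma-x_q}{\delta}\Big)\Big|\le Me^{-k}d\,\|V\|.$$

By Fourier inversion, each trace is at most $\int|\hat v_q(t)|\,|\operatorname{Tr}Ve^{it\Sigma/\delta}|\,dt$ in absolute value. On $|t|\le200k$, the integral of $|\hat v_q|$ is at most $CMk22^k\le CMe^{4k}$. On $|t|>200k$ it is at most $CM(66/200)^k\le CMe^{-k}$, and there we use $|\operatorname{Tr}Ve^{it\Sigma/\delta}|\le d\|V\|$. ∎

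## 4. Application to 2D ARMA model

Fix $F$ and $\mathbf B$, and put $f=|F|^2$, $\alpha=\min f>0$ and $\beta=\max f$. If $f$ is constant, Theorem 1.4 is trivial, so we assume $\alpha<\beta$.

For $s\in[0,1]$, let $B_{i,s}$ be obtained from $B_i$ by replacing each $a_j$ with $sa_j$. Thus $B_{i,0}=z^{m_i}$ and $B_{i,1}=B_i$. Put
$$f_{s,s'}=f(B_{1,s},B_{2,s'}),\qquad f_s=f_{s,s},\qquad\Sigma_s=T_L(f_s).$$
The functions $f_{s,s'}$ are analytic and uniformly bounded in a common complex neighborhood of $\mathbb T^2$. Hence there are $\kappa>0$ and $A\ge1$ such that
$$\sum_{j\in\mathbb Z^2}|\hat f_{s,s'}(j)|\,e^{\kappa(|j_1|+|j_2|)}\le A\qquad(s,s'\in[0,1]).\tag{4.1}$$
The first two $s$-derivatives of $f_s$ are bounded, so $\|\dot\Sigma_s\|,\|\ddot\Sigma_s\|\le C$.

**Lemma 4.1.** *Let $\Psi$ be an $r\times r$ matrix function analytic near $\mathbb T$. There are numbers $\mathsf a_\ell(\Psi),\mathsf b_\ell(\Psi)$ with the following property. If $B\in\mathcal B_m$ and $\Lambda=\Psi\circ B$ satisfies $\sum_j\|\hat\Lambda(j)\|e^{\kappa|j|}\le A$, then for all $\ell,L\ge1$,*
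$$|\operatorname{Tr}T_L(\Lambda)^\ell-L\,\mathsf a_\ell(\Psi)-m\,\mathsf b_\ell(\Psi)|\le r\kappa^{-1}e^{-\kappa L}A^\ell.$$

*Proof.* Let $M_\Psi$ be multiplication by $\Psi$, and let $\Pi$ be the projection onto the nonnegative frequencies. Define
$$\mathsf a_\ell(\Psi)=\int_{\mathbb T}\operatorname{Tr}\Psi^\ell,\qquad\mathsf b_\ell(\Psi)=\operatorname{Tr}\big[(\Pi M_\Psi\Pi+\Pi^\perp M_\Psi\Pi^\perp)^\ell-M_\Psi^\ell\big].$$
The last operator is trace class, because the Fourier coefficients decay exponentially.

Since $B$ preserves the measure, $\mathsf a_\ell(\Lambda)=\mathsf a_\ell(\Psi)$. By (2.4), the map $B^ne\mapsto z^n\otimes e$, $e\in K_B$, defines a unitary operator. It carries $(M_\Lambda,\Pi)$ to $(M_\Psi\otimes I_m,\Pi\otimes I_m)$. Hence $\mathsf b_\ell(\Lambda)=m\,\mathsf b_\ell(\Psi)$.

For integers with $j_1+\dots+j_\ell=0$, put $w_j=\operatorname{Tr}\hat\Lambda(j_1)\cdots\hat\Lambda(j_\ell)$. Let $R_j$ be the largest partial sum minus the smallest. This closed walk has $(L-R_j)_+$ translates inside $\{1,\dots,L\}$. It has $R_j$ translates that meet both the negative and the nonnegative integers. Therefore
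$$\operatorname{Tr}T_L(\Lambda)^\ell=\sum w_j(L-R_j)_+,\qquad\mathsf a_\ell(\Lambda)=\sum w_j,\qquad\mathsf b_\ell(\Lambda)=-\sum w_jR_j.$$
The error is $\sum w_j(R_j-L)_+$. To bound it, use $(R_j-L)_+\le\kappa^{-1}e^{\kappa(R_j-L)}$ and $R_j\le\sum_i|j_i|$. ∎

**Lemma 4.2.** *There is $c_0>0$ such that*
$$|\operatorname{Tr}\dot\Sigma_se^{it\Sigma_s}|\le CL^2e^{-c_0L}\qquad(|t|\le c_0L,\ s\in[0,1]).$$

*Proof.* Apply Lemma 4.1 with $r=L$ and $\Psi(w)=T_L(f(w,B_{2,s}(\cdot)))$, once for $B_{1,s}$ and once for $B_{1,0}$. Its assumption holds by (4.1). This compares $T_L(f_{s,s})$ with $T_L(f_{0,s})$. The same argument in the second variable compares $T_L(f_{0,s})$ with $T_L(f_{0,0})$. For $h_\ell(s)=\operatorname{Tr}\Sigma_s^\ell$, we obtain
$$|h_\ell(s)-h_\ell(0)|\le CLe^{-\kappa L}A^\ell.$$

Direct differentiation gives $|h_\ell''|\le CL^2\ell^2A^\ell$. Taylor's formula with step $\pm\frac12e^{-\kappa L/2}$ then gives $|h_\ell'|\le CL^2\ell^2A^\ell e^{-\kappa L/2}$. Since $h_{\ell+1}'=(\ell+1)\operatorname{Tr}\dot\Sigma_s\Sigma_s^\ell$, it follows that
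$$|\operatorname{Tr}\dot\Sigma_s\Sigma_s^\ell|\le CL^2(2A)^\ell e^{-\kappa L/2}\qquad(\ell\ge0).$$
Sum the exponential series and take $c_0=\kappa/(8A)$. ∎

The next lemma uses the dimension two, in which the density of eigenvalues does not vanish at the ends of the spectrum.

**Lemma 4.3.** *There are $c_1,C_1>0$ such that the following hold for large $L$, all $s\in[0,1]$ and every open interval $I\subseteq[\alpha,\beta]$.*

1. *If $|I|\ge C_1/L$, then $I$ contains an eigenvalue of $\Sigma_s$.*
2. *If $|I|\ge C_1(\log L)/L$, then $I$ contains at least $c_1L^2|I|$ eigenvalues of $\Sigma_s$.*

*Proof.* We regard symbols as periodic functions of $\theta\in\mathbb R^2$.

(1) Write the midpoint of $I$ as $f_s(\theta)$. Fix a nonzero smooth function $\chi_0$ supported in $(0,1)^2$, and put $v(j)=e^{-ij\cdot\theta}\chi_0(j/L)$. Then $\|v\|_2\ge cL$, and by (4.1),
$$\|(\Sigma_s-f_s(\theta))v\|_2\le\sum_n|\hat f_s(n)|\,\big\|\chi_0((\cdot-n)/L)-\chi_0(\cdot/L)\big\|_2\le C.$$
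So an eigenvalue lies within $C/L$ of the midpoint.

(2) We first claim that $\{f\in I\}$ has measure at least $c|I|$ for every subinterval $I$. Let $K$ bound the norm of the Hessian of $f$. For $\alpha<x<\beta$, put $u=\min(x-\alpha,\beta-x)$. Taylor's formula for the nonnegative functions $f-\alpha$ and $\beta-f$ gives $|\nabla f|^2\le2Ku$ on $\{f=x\}$.

Fix a minimum point and a maximum point of $f$. The discs of radius $\sqrt{u/K}$ around them lie in $\{f<x\}$ and $\{f>x\}$ respectively. Translate the segment joining the two centers by any vector of length at most $\sqrt{u/K}$. The translated segment meets $\{f=x\}$. All these segments lie in a bounded number of period cells, so the level set has length at least $c\sqrt u$ on the torus. Thus $\int_{f=x}|\nabla f|^{-1}\ge c$, and the coarea formula proves the claim. It also holds for $f_s$, which has the same distribution as $f$.

Truncate the Fourier series of $f_s$ to $|j|_\infty\le R=\lceil C\log L\rceil$. By (4.1), the resulting $\tilde f$ satisfies $\|\tilde f-f_s\|_\infty\le1/L$. The circulant with symbol $\tilde f$ on $(\mathbb Z/L)^2$ has eigenvalues $\tilde f(2\pi j/L)$.

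Let $I'$ be the middle half of $I$. By the claim, at least $cL^2|I|$ cells of the grid meet $\{f_s\in I'\}$. Since the $f_s$ are uniformly Lipschitz, the circulant has at least that many eigenvalues within $C/L$ of $I'$. It differs from $T_L(\tilde f)$ in at most $4RL$ rows, and $\|T_L(\tilde f)-\Sigma_s\|\le1/L$. By interlacing and Weyl's inequality, $I$ contains at least $cL^2|I|-8RL$ eigenvalues of $\Sigma_s$. This proves (2) when $C_1$ is large. ∎

*Proof of Theorem 1.4.* The paths for $\mathbf B$ and $\mathbf B'$ start at the same $\Sigma_0$. So it suffices to bound $|\frac{d}{ds}\Phi(\Sigma_s)|$ uniformly in $s$ and in the test. We may assume that $L$ is large.

The matrix $Y^TY$ of a smaller batch is a submatrix of that of a larger batch. Hence the total variation distance is nondecreasing in $N$. It is therefore enough to prove the bound $CL^5e^{-cL^3/N}$ for $N\ge L^2$.

Put $c_2=\min(\beta-\alpha,\,c_1\alpha^2/180)$. Choose
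$$\delta\in\Big[\frac{c_2L^2}{2N},\frac{c_2L^2}{N}\Big]\quad\text{with}\quad q_0=\frac{\beta-\alpha}{\delta}\in\mathbb N.$$
If $L\delta<C_1\log L$, then $L^5e^{-cL^3/N}\ge1$ for $c\le c_2/C_1$, and the total variation bound is trivial.

Otherwise $N\le L^3$ and $q_0\le CL$. Put $k=\lfloor c_3L\delta\rfloor$, where the constant $c_3>0$ is so small that
$$\delta/(2k)\ge C_1/L,\qquad200k/\delta\le c_0L,\qquad5k\le c_0L.$$
For large $L$ we have $2\le k\le N$. Since $c_1L^2\delta\ge180N\delta^2/\alpha^2$, Lemma 4.3 verifies both assumptions of Proposition 3.2. Together with Lemma 4.2, that proposition gives
$$\Big|\frac{d}{ds}\Phi(\Sigma_s)\Big|\le CL\cdot L^{3/2}\cdot L^2\big(e^{-k}+e^{4k-c_0L}\big)\le CL^5e^{-k}.$$
Finally, $k\ge cL^3/N-1$. ∎

We now check that the confused models are different as random fields.

**Proposition 4.4.** *Let $F,\mathbf B,\mathbf B'$ be as in Theorem 1.4.*

1. *If $F$ depends on $z_i$, and $B_i,B_i'$ vanish to different orders at $0$, then $F_{\mathbf B}\ne F_{\mathbf B'}$.*
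2. *If $F_{\mathbf B}\ne F_{\mathbf B'}$, then a test using the pixels of one image separates them with error probabilities $O(L^{-2})$.*

*Proof.* (1) Say $i=1$. The function $F-F(0,z_2)$ vanishes to a finite order $n\ge1$ in $z_1$. The corresponding order for $F_{\mathbf B}$ is $n$ times the order of $B_1$ at $0$.

(2) The ratio $F_{\mathbf B}/F_{\mathbf B'}$ is analytic on the closed bidisc and equals $1$ at the origin. If it had modulus one on $\mathbb T^2$, it would be constant by the maximum principle. So the two spectral densities differ, and hence the autocovariances differ at some lag. The average of the products of pixels at that lag is an unbiased estimator. It is a Gaussian quadratic form whose matrix has Frobenius norm $O(1/L)$, so its variance is $O(L^{-2})$. Apply Chebyshev's inequality. ∎

**Remark 4.5 (The blind spots are dense).** Let $F$ be nonconstant and $m\ge2$. Put $B(z)=z\big((z+r)/(1+rz)\big)^{m-1}$ with $0<r<1$. As $r\uparrow1$, we have $B(z)\to z$ almost everywhere on $\mathbb T$. By bounded convergence, the power series coefficients of $F_{(B,B)}$ tend to those of $F$ in $\ell^2$. For each fixed $r$, Theorem 1.4 applies to $F_{(B,B)}$ and $F(z_1^m,z_2^m)$. The latter field is white noise on every $m\times m$ patch.

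**Remark 4.6 (Truncation).** Cutting the power series at a large order $q$, as in [7], changes the spectral density by $O(e^{-cq})$ uniformly. By Pinsker's inequality, the law of the batch changes by $O(L\sqrt N e^{-cq})$ in total variation. The lower bound of order $L^3/\log L$ therefore holds for the truncated MA models as soon as $q\ge C\log L$.

## 5. Optimality of the batch size

Fix $\rho,a,b$ as in Theorem 1.5, and put $\lambda=1+\rho^2$. An image from $F_a$ has covariance
$$\Sigma^a=(\lambda I+\rho J_a)\otimes I_L,\qquad J_a=T_L(B^a)+T_L(B^a)^T.$$
The same notation is used for $b$.

### 5.1. Fine structure of the spectrum

**Lemma 5.1.** *Let $0\le a<1$, and let $\zeta_\pm$ be the roots of $\zeta^2-a(1-w)\zeta-w$. As an identity of polynomials in $w$,*
$$(1-w^2)^2\det(1+w^2-wJ_a)=D_a:=\big(1-w^2(\zeta_+\zeta_-)^L\big)^2-w^2(1+w)^2\Big(\frac{\zeta_+^L-\zeta_-^L}{\zeta_+-\zeta_-}\Big)^2.$$

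*Proof.* It suffices to treat small $w\ne0$, for which the roots are distinct and lie in the open unit disc. Write $B=B^a$ and $T=T_L(B)$. The matrix $T$ is strictly lower triangular, and
$$1+w^2-wJ_a=(1-wT)(1-wT^T)+w^2(1-TT^T).$$
Here $1-TT^T$ is the compression, to the first $L$ Taylor coefficients, of the projection onto
$$K_B=\operatorname{span}\{1/(1-az),\ z/(1-az)\}.$$

Take a real orthonormal basis $e_1,e_2$ of $K_B$, and put $v_i=e_i/(1-wB)$. Define the bilinear form $(u,v)_L=\sum_{0\le n<L}\hat u(n)\hat v(n)$. Since $\det(1-wT)=1$, Sylvester's identity gives
$$\det(1+w^2-wJ_a)=\det\big[\delta_{ij}+w^2(v_i,v_j)_L\big]_{i,j=1,2}.$$

By (2.4), $(v_i,v_j)_\infty=\delta_{ij}/(1-w^2)$. The left side of the lemma is therefore the determinant of the form $(1-w^2)(\cdot,\cdot)_\infty+w^2(\cdot,\cdot)_L$ divided by that of $(\cdot,\cdot)_\infty$. This ratio may be computed in any basis of $\operatorname{span}\{v_1,v_2\}$.

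Since $(1-az)(1-wB)=(1-\zeta_+z)(1-\zeta_-z)$, one such basis is $1/(1-\zeta_\pm z)$. The ratio becomes
$$\det\Big[\frac{1-w^2(\zeta_i\zeta_j)^L}{1-\zeta_i\zeta_j}\Big]_{i,j=\pm}\Big/\det\Big[\frac1{1-\zeta_i\zeta_j}\Big]_{i,j=\pm}.$$
Expanding and using $1-\zeta_+\zeta_-=1+w$ gives $D_a$. ∎

**Lemma 5.2.** *Put $g_a(\omega)=d^{-1}\operatorname{Tr}(\Sigma^a-\omega)^{-1}$, and define $g_b$ likewise. There are $r,K>0$ such that on $\Omega_L=\{|\omega-\lambda|\le r,\ \operatorname{Im}\omega\ge K/L\}$,*
$$|g_a|,|g_b|\le C,\qquad|g_a(\omega)-g_b(\omega)|\ge c\,e^{-L\operatorname{Im}\omega/\rho}.$$

*Proof.* Write $\omega=\lambda+\rho x$. Near $x=0$, define analytic functions $\varphi$ and $\vartheta_a$ by
$$x=-2\cos2\varphi,\qquad\varphi(0)=\pi/4,\qquad\vartheta_a=\arccos(a\cos\varphi).$$
For $w=-e^{2i\varphi}$ we have $w+w^{-1}=x$ and $\zeta_\pm=e^{i(\varphi\pm\vartheta_a)}$. Take the logarithmic derivative in $x$ of the identity of Lemma 5.1. This gives
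$$-\rho L\,g_a=-L\frac{w'}w+\frac{4ww'}{1-w^2}+\frac{D_a'}{D_a}.\tag{5.1}$$
The first two terms are $O(L)$ and do not depend on $a$.

The function $D_a-1$ is a sum of four terms $h(x)e^{iL\tau(x)}$, where each $h$ is analytic and independent of $L$. The phases $\tau$ are
$$2\varphi-2\vartheta_a,\qquad2\varphi,\qquad2\varphi+2\vartheta_a,\qquad4\varphi.$$
Put $\upsilon_a=a/\sqrt{2-a^2}\in[0,1)$. The slopes $\tau'(0)$ are $(1-\upsilon_a)/2$, $1/2$, $(1+\upsilon_a)/2$ and $1$, and all are positive. The phases are real on the real axis, so
$$\operatorname{Im}\tau(x)=(\tau'(0)+O(|x|))\operatorname{Im}x.$$

We have $\upsilon_a>\upsilon_b\ge0$. Thus $\tau_*=2\varphi-2\vartheta_a$ has strictly the smallest slope among the phases of $D_a$ and $D_b$. Its coefficient $-w^2(1+w)^2/(\zeta_+-\zeta_-)^2$ is nonzero at $x=0$.

Choose $r$ small and then $K$ large. On $\Omega_L$, both $D_a$ and $D_b$ are within $1/2$ of $1$, and their derivatives are $O(L)$. The term with phase $\tau_*$ contributes at least $cL|e^{iL\tau_*}|$ in modulus to $D_a'$. All the other terms of $D_a'$ and $D_b'$ total an arbitrarily small fraction of this. Since $|e^{iL\tau_*}|\ge e^{-L\operatorname{Im}x}$, both assertions follow from (5.1). ∎

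### 5.2. A resolvent test

*Proof of Theorem 1.5.* Assertion (1) follows from Theorem 1.4 with $F=1+\rho z_1$ and $(m_1,m_2)=(2,1)$, when $c$ is small enough.

For (2), put
$$\eta=\frac{\rho\log L}{20L},\qquad z=\lambda+i\eta,\qquad N=\Big\lceil\frac{L^2}{\epsilon\eta}\Big\rceil,\qquad\gamma=\frac dN\le\epsilon\eta,$$
where $\epsilon\in(0,1)$ is a small constant. This $N$ has order $L^3/\log L$. Given a larger batch, we discard the surplus. For large $L$ we have $\eta\ge1/L$, $N\eta\ge L^2$ and $\gamma\ge1/L$. The constants $c,C$ in Steps 1–3 do not depend on $\epsilon$.

Let $S=YY^T/N$ and $G=(S-z)^{-1}$. Our statistic is
$$u=\frac1N\operatorname{Tr}W(W-z)^{-1}=\frac1N\operatorname{Tr}SG=\gamma+\frac zN\operatorname{Tr}G.$$
In Steps 1 and 2, $(\Sigma,g)$ is either $(\Sigma^a,g_a)$ or $(\Sigma^b,g_b)$.

*Step 1: the variance.* The norms of $G$, $S^{1/2}G$ and $SG$ are at most $C/\eta$. For a deterministic matrix $R$, the gradient of $\operatorname{Tr}RG$ in $Y$ is $-G(R+R^T)GY/N$. The Gaussian Poincaré inequality gives
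$$\mathbb V\Big[\frac1N\operatorname{Tr}RG\Big]\le\frac{C\|R\|_2^2}{N^3\eta^4}\le CL^{-5}\|R\|_2^2,\qquad\text{and hence}\qquad\mathbb V[u]\le CL^{-3}.\tag{5.2}$$

*Step 2: the mean.* Put $\mu=\mathbb Eu$ and $\omega=z/(1-\mu)$. Since $|\mu|\le C\gamma/\eta\le C\epsilon$, we have $|\omega-\lambda|\le r$ for small $\epsilon$ and large $L$. Moreover $1/\omega=\mathbb E\,N^{-1}\operatorname{Tr}(z-W)^{-1}$ is the Cauchy transform of a probability measure. The Cauchy–Schwarz inequality then gives $\operatorname{Im}\omega\ge\eta$. Hence $\omega\in\Omega_L$.

Gaussian integration by parts gives
$$\mathbb E[SG]=\Sigma\,\mathbb E\big[(1-u)G-N^{-1}GSG\big].$$
Since $SG=I+zG$, this can be written as
$$(1-\mu)(\Sigma-\omega)\,\mathbb EG=I+\Sigma\,\mathbb E\big[(u-\mu)G+N^{-1}GSG\big].$$
Put $R=(\Sigma-\omega)^{-1}\Sigma$. Solving for $\mathbb EG$ and taking the trace, we obtain
$$\mu=\gamma(1+\omega g(\omega))+\omega\,\mathbb E\Big[(u-\mu)\frac{\operatorname{Tr}RG}N\Big]+\frac{\omega}{N^2}\mathbb E\operatorname{Tr}RGSG.$$

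By Lemma 5.2, $\|R\|_2^2\le Cd\operatorname{Im}g(\omega)/\operatorname{Im}\omega\le CL^3$. The second term is a covariance, and (5.2) bounds it by $CL^{-5/2}$. The third term is at most $C(N\eta)^{-2}\sqrt d\,\|R\|_2\le CL^{-3/2}$. Therefore
$$\mu=\gamma(1+\omega g(\omega))+O(L^{-3/2}).\tag{5.3}$$
In particular $|\mu|\le C\gamma\le C\epsilon\eta$. For small $\epsilon$, this gives $\eta\le\operatorname{Im}\omega\le2\eta$.

*Step 3: separation.* Write $\mu_a,\mu_b$ and $\omega_a,\omega_b$ for these quantities in the two models. The segment from $\omega_a$ to $\omega_b$ lies in $\Omega_L$. On it, $|g_a'|\le\operatorname{Im}g_a/\operatorname{Im}\omega\le C/\eta$. Also $|\omega_a-\omega_b|\le C|\mu_a-\mu_b|$. Subtracting the two equations (5.3) gives
$$\gamma|\omega_b|\,|g_a(\omega_b)-g_b(\omega_b)|\le(1+C\gamma/\eta)\,|\mu_a-\mu_b|+CL^{-3/2}.$$
By Lemma 5.2, the left side is at least $c\gamma e^{-2L\eta/\rho}\ge cL^{-11/10}$. Hence $|\mu_a-\mu_b|\ge cL^{-11/10}$ for large $L$.

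The test selects the model whose mean is nearer to $u$. By (5.2) and Chebyshev's inequality, each error probability is at most $CL^{-3+11/5}=CL^{-4/5}$. ∎

## 6. Conclusion

For $N\le L^2$, no refinement of the FDE Z-score that uses only the Gram matrix can separate the models of Theorem 1.4. A batch of order $L^3/\log L$ is necessary, whereas a sample autocovariance needs one image. The results are asymptotic and concern special pairs, so they do not conflict with the limit theorem or the simulations of [7].

We have proved the matching upper bound only for the family of Theorem 1.5. Whether it extends to every pair in Theorem 1.4 whose finite covariance spectra differ is left open.
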